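# An Exact Convergence Criterion and a Universal Stepsize Rule for Distributed Shortest Distance Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous-time approximate projection protocol by which $n$ agents minimize the sum of squared distances to $n$ convex sets. Link weights and individual stepsizes are arbitrary nonnegative, locally integrable functions of time. First, we characterize convergence to a common optimal point for all compact convex sets with nonempty interior and $C^1$ boundary, in all finite dimensions, under all projection errors within given time-varying angles. It holds if and only if two linear systems that do not involve the sets converge. Second, we show that bounded stepsizes with this property exist exactly when the network achieves plain consensus and can be steered by each single agent. One causal stepsize rule works on all such networks, provided the agents know $n$ and their own indices, exchange $n$ extra scalars, and reduce their angles as the rule prescribes. Finally, we make the criterion explicit for undirected, uniformly jointly connected graphs with a dwell time and a common nonincreasing stepsize.

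## 1 Introduction

Many distributed optimization methods let each agent average with its neighbors while descending its own cost. When the costs are squared distances to convex sets, descent means moving toward a projection. For intersecting sets, such methods find a common point [10, 12, 13]. For general sets, the task is the shortest distance optimization problem (SDOP), in which the agents' conflicting pulls must be balanced exactly.

Lou, Hong and Wang [8] introduced a continuous-time protocol for SDOP in which an agent finds only a visible boundary point within an angle $\theta$ of its projection. For smooth sets with empty intersection, they proved convergence on undirected, uniformly jointly connected graphs when the common stepsize satisfies $\int\alpha=\infty$, $\int\alpha^2<\infty$ and $\int\alpha\tan\theta<\infty$. Their necessary condition, for exact projections, is $\alpha\to0$. This leaves open when the protocol works, and on which networks it can be made to work.

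Later results address parts of these questions under uniform connectivity. Square summability can be dropped if approaching a bounded optimal set is enough [7]. A common stepsize cannot succeed on all directed graph sequences unless the local optimal sets intersect [4]. Suitable unequal stepsizes exist, but those constructed in [9] depend on future graphs outside special cases. Liang, Song and Yuan [6] obtained exact convergence on directed graphs without out-degree information, using a different algorithm.

Here we answer both questions with no standing connectivity assumption. The contributions are the following.

- We give a necessary and sufficient condition on the weights, stepsizes and angles for the protocol to solve SDOP for all smooth convex bodies (Theorem 5.1). If it fails, a counterexample exists in $\mathbb R^3$. In the plane, a weaker condition is necessary and sufficient (Theorem 5.2).
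- We characterize the networks on which bounded stepsizes can solve all these instances, and give one local rule that succeeds on each of them (Theorem 6.1). The rule uses agent indices and vanishing angles, but no clock, out-degrees or connectivity bounds.
- For the undirected setting of [8] with a nonincreasing stepsize, we obtain an explicit test for each switching signal (Theorem 7.1). The integral of $\alpha^2$ is replaced by the integral of $\alpha^3$ over the times when the graph is neither complete nor edgeless.

Sections 2 and 3 contain preliminaries and the formulation. Section 4 studies limit points. Sections 5–7 prove the three results, Section 8 gives examples, and Section 9 concludes. Two geometric lemmas are proved in the Appendix.

*Notations:* $|\cdot|$ is the Euclidean norm; $P_K$ and $|\cdot|_K$ are the projection onto and the distance to $K$; co denotes the convex hull; $a_+=\max\{a,0\}$; $\mathbf 1$ is the all-ones vector; $\mathbf e_i$ is the $i$-th unit vector of $\mathbb R^n$; $b_i=\mathbf e_i-\mathbf 1/n$; $E_j=\mathbf e_j\mathbf e_j^T$; $w^j$ is the $j$-th coordinate of $w\in\mathbb R^n$. An expression such as $\alpha|q|^2$ denotes the vector $(\alpha_i|q_i|^2)_i$. Positive constants $C,\gamma$ do not depend on time and may change between occurrences.

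## 2 Preliminaries

### 2.1 Graph Theory

A *network* of $n\ge2$ agents is a family of locally integrable weights $a_{ij}:[0,\infty)\to[0,\infty)$, $i\ne j$. For locally absolutely continuous scalar or vector states, put
$$\mathcal Dz_i=\dot z_i-\sum_{j\neq i}a_{ij}(t)(z_j-z_i).$$
Thus $\mathcal Dz=\dot z+L(t)z$, where $L$ is the Laplacian. Relations involving $\mathcal D$ are understood almost everywhere. The transition matrix $\Phi(t,s)$ of $\mathcal Dz=0$ is row stochastic.

A *switching graph* has weights in $\{0,1\}$, with a dwell time of at least $\tau>0$ between changes. It is uniformly jointly strongly connected (UJSC) if, for some $T$, the arcs appearing in any interval of length $T$ form a strongly connected graph. Then $\Phi(s+(n-1)(T+2\tau),s)$ has uniformly positive entries. This gives the standard estimates
$$|\Phi(t,s)-\mathbf 1\pi(s)^T|\le Ce^{-\lambda(t-s)},\qquad \inf_{j,s}\pi_j(s)>0,\tag{1}$$
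for some $\lambda>0$ and probability vectors $\pi(s)$.

### 2.2 Convex Analysis

For a nonempty closed convex set $K$,
$$\langle x-P_Kx,\ z-P_Kx\rangle\le0\qquad(z\in K).\tag{2}$$
The convex function $\frac12|x|_K^2$ has the 1-Lipschitz gradient $x-P_Kx$. By the Baillon–Haddad theorem [1], every convex $f$ with 1-Lipschitz gradient satisfies
$$\langle\nabla f(x)-\nabla f(z),x-z\rangle\ge|\nabla f(x)-\nabla f(z)|^2.\tag{3}$$

Let $f_1,\dots,f_n$ be such functions, with $X^*=\arg\min\sum_jf_j\neq\emptyset$. Summing (3) at two minimizers shows that $v_j=\nabla f_j(x^*)$ does not depend on $x^*\in X^*$; compare [8, Theorem 6.2]. We have $\sum_jv_j=0$. Define $Bw=\sum_jw^jv_j$, so that $Bb_i=v_i$.

### 2.3 Consensus

States *reach consensus* if they converge to one common finite limit. We will use the following property.

**A1** (Consensus) Every solution of $\mathcal Dz=0$ reaches consensus.

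Equivalently, $\Phi(t,s)\to\mathbf 1\pi(s)^T$ as $t\to\infty$, for probability vectors $\pi(s)$.

For a convex $C^1$ function $\varphi$, the gradient inequality gives
$$\mathcal D\varphi(z_i)\le\langle\nabla\varphi(z_i),\mathcal Dz_i\rangle.\tag{4}$$
This also holds for $\varphi(z)=z_+$, with derivative $1_{\{z>0\}}$.

Given locally integrable stepsizes $\alpha_i\ge0$, let $\Psi$ be the transition matrix of $\mathcal Dz_i=-\alpha_iz_i$. Then $0\le\Psi\le\Phi$ entrywise. Solutions of $\mathcal Du_i=\alpha_i(q_i-u_i)$ satisfy
$$u_i(t)=\sum_j\Psi_{ij}(t,T)u_j(T)+\sum_j\int_T^t\Psi_{ij}(t,s)\alpha_j(s)q_j(s)\,ds,\tag{5}$$
where the weights have total mass one. Since the transition matrices are nonnegative, linear differential inequalities can be integrated in the same way. We call this *comparison*.

**Definition 2.1.** A locally integrable $h:[0,\infty)\to[0,\infty)^n$ is *negligible* if
$$\|h\|_T:=\sup_{t\ge T}\max_i\int_T^t\big(\Phi(t,s)h(s)\big)_i\,ds\longrightarrow0\qquad(T\to\infty).$$

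Integrable functions are negligible. For symmetric weights the converse also holds, because $\Phi$ is doubly stochastic.

**Lemma 2.1.** *Let $h\ge0$ be locally integrable.*

*(i) If $\mathcal Dy\ge h$ for large $t$ and $y$ reaches consensus, then $h$ is negligible.*

*(ii) All solutions of $\mathcal Dy=h$ reach consensus if and only if A1 holds and $h$ is negligible.*

*(iii) Suppose $\Psi(t,T)\to0$ for every $T$, $\mathcal Du_i=\alpha_i(q_i-u_i)$, and $q$ is continuous with $q\to0$. Then $u\to0$. If $\alpha|q|^2$ is negligible, so is $\alpha|u|^2$.*

*Proof.* (i) Comparison gives $\int_T^t\Phi h\le y(t)-\Phi(t,T)y(T)$. The right side tends to zero uniformly in $t\ge T$.

(ii) Necessity follows from (i) and by subtracting solutions. Conversely, all limit points of all $y_i$ lie within $\|h\|_T$ of $\pi(T)^Ty(T)$, for every large $T$.

(iii) The first claim follows from (5). By (4), $\mathcal D|u_i|^2\le\alpha_i(|q_i|^2-|u_i|^2)$. Hence $\|\alpha|u|^2\|_T\le\max_i|u_i(T)|^2+\|\alpha|q|^2\|_T$. $\square$

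## 3 Approximate Projection and Problem Formulation

Agent $i$ holds a nonempty closed convex set $X_i\subseteq\mathbb R^m$, with projection $P_i$. SDOP asks for a point of
$$X^*=\arg\min_x\sum_i|x|^2_{X_i}.$$
We use the notation of Section 2.2 with $f_i=\frac12|\cdot|^2_{X_i}$, so $v_i=x^*-P_ix^*$. A *smooth body* is a compact convex set with nonempty interior and a unique supporting hyperplane at each boundary point.

Following [8], for $x\notin K$ and $0\le\theta<\pi/2$, let $\mathbf P^a_K(x,\theta)$ consist of the points $p$ such that $[x,p]\cap K=\{p\}$ and the angle between $p-x$ and $P_Kx-x$ is at most $\theta$. For $x\in K$, let $\mathbf P^a_K(x,\theta)=\{x\}$.

Given locally integrable stepsizes $\alpha_i\ge0$ and measurable angles $\theta_i(t)\in[0,\pi/2)$, the protocol is
$$\dot x_i=\sum_{j\neq i}a_{ij}(t)(x_j-x_i)+\alpha_i(t)(p_i-x_i),\qquad p_i(t)\in\mathbf P^a_{X_i}(x_i(t),\theta_i(t)).\tag{6}$$
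Any measurable choice of $p_i(t)$ is allowed. This includes the continuous selections of [8].

**Definition 3.1.** Protocol (6) *solves* SDOP if every trajectory, from every initial time and state, reaches consensus at a point of $X^*$.

**Lemma 3.1.** *For a smooth body $K$ and a bounded set $U$, there is $C$ such that $|p-P_Kx|\le C\theta$ whenever $x\in U$ and $p\in\mathbf P_K^a(x,\theta)$.*

This is a $C^1$ version of the estimates in [8, Section 4.2]. The Appendix gives a proof.

Our criterion uses the linear system
$$\mathcal Dw_i=\alpha_i(b_i-w_i),\qquad w_i\in\mathbb R^n.\tag{7}$$
Unless stated otherwise, $w$ is its solution with $w(0)=0$. Then $w_i\perp\mathbf 1$. If all sets are single points and the agents start at their mean, agent $i$ gives the $j$-th point the weight $w_i^j+1/n$.

Let $\hat w_i$ be the component of $w_i$ orthogonal to $b_i$. Explicitly,
$$|\hat w_i|^2=\frac1{n-1}\sum_{k<l,\ \ k,l\ne i}(w_i^k-w_i^l)^2.\tag{8}$$
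Thus $\hat w_i$ measures how unequally agent $i$ weights the *other* agents. The two tests are as follows.

**T1** (Averaging) Every solution of (7) tends to zero.

**T2** (Drift) Every solution of $\mathcal Dy_i=\alpha_i\big(|\hat w_i|^2+\theta_i\big)$ reaches consensus.

By Lemma 2.1, T2 says that A1 holds and that $\alpha|\hat w|^2$ and $\alpha\theta$ are negligible.

## 4 Discussions on Boundedness and Limit Points

By (5), trajectories of (6) are bounded whenever the sets are bounded. The next lemma locates their limit points. We state it for general costs, for use in Section 6.

**Lemma 4.1.** *Let the $f_i$ be as in Section 2.2, and assume T1. Let $x$ be a bounded solution of $\mathcal Dx_i=\alpha_i(-\nabla f_i(x_i)+\eta_i)$, where $\alpha|\eta|$ is negligible.*

*(i) All limit points of all $x_i$ lie in $X^*$.*

*(ii) Assume also A1. Suppose that for each $x^*$ in a dense subset of $X^*$ there are functions $V_i$ and a negligible $h$ with $V_i-|x_i-x^*|^2\to0$ and $\mathcal DV\le h$ for large $t$. Then $x$ reaches consensus at a point of $X^*$.*

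*Proof.* (i) Let $\Omega$ be the compact set of all these limit points, and put $R_jz=z-\nabla f_j(z)+v_j$. By T1, $\Psi(t,T)\to0$. Applying (5) to $w_i+\mathbf 1/n$ then gives
$$\int_T^t\Psi_{ij}(t,s)\alpha_j(s)\,ds\to\frac1n .$$
Apply (5) to $x_i$, and let first $t$ and then $T$ tend to infinity. The errors contribute at most $\|\alpha|\eta|\|_T$. Since $\sum_jv_j=0$, we obtain
$$\Omega\subseteq\frac1n\sum_j\operatorname{co}R_j(\Omega).\tag{9}$$

By (3), $|R_jz-x^*|^2\le|z-x^*|^2-|R_jz-z|^2$ for every $x^*\in X^*$. Fix such an $x^*$ and $\varepsilon>0$. The strictly convex function $\varphi(z)=|z|_{X^*}^2+\varepsilon|z-x^*|^2$ therefore satisfies
$$\varphi(R_jz)\le\varphi(z)-\varepsilon|R_jz-z|^2.$$
Let $\bar z$ maximize $\varphi$ on $\Omega$. By (9), $\bar z=\sum_l\lambda_lR_{j_l}z_l$ is a convex combination with $\lambda_l>0$ and $z_l\in\Omega$, in which every index $j$ occurs. Hence
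$$\varphi(\bar z)\le\sum_l\lambda_l\varphi(R_{j_l}z_l)\le\sum_l\lambda_l\varphi(z_l)\le\varphi(\bar z).$$
Equality forces $z_l=R_{j_l}z_l=\bar z$ for all $l$. Thus $\nabla f_j(\bar z)=v_j$ for all $j$, and $\bar z\in X^*$. It follows that $\max_\Omega|z|^2_{X^*}\le\varepsilon\max_\Omega|z-x^*|^2$. Let $\varepsilon\to0$.

(ii) Choose $T_k\to\infty$ with $\pi(T_k)\to\bar\pi$ and $x_i(T_k)\to\bar x_i$, and choose $l$ with $\bar\pi_l>0$. For $x^*$ in the dense subset, let $M=\limsup_t\max_i|x_i-x^*|^2$. Comparison and A1 give $M\le\pi(T)^TV(T)+\|h\|_T$ for large $T$. Along $T_k$ this yields
$$M\le\bar\pi_l|\bar x_l-x^*|^2+(1-\bar\pi_l)M,$$
so $M\le|\bar x_l-x^*|^2$. Since $\bar x_l\in X^*$, we may let $x^*\to\bar x_l$. $\square$

## 5 General Network Case

**Theorem 5.1.** *For any network, stepsizes and angles as in Section 3, the following are equivalent.*

*(i) T1 and T2 hold.*

*(ii) Protocol (6) solves SDOP for all smooth bodies in $\mathbb R^m$, for every $m$.*

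*(iii) Protocol (6) solves SDOP for all smooth bodies in $\mathbb R^3$.*

*If all angles are zero, (i) also implies that SDOP is solved for all nonempty closed convex sets with $X^*\neq\emptyset$.*

**Remark 5.1.** The criterion concerns all instances together, so a particular instance may converge when it fails. Our counterexamples have $C^{1,1}$ boundaries. We do not claim necessity within the class of $C^\infty$ bodies.

### 5.1 Sufficiency

We compare $x_i$ with the moving point $x^*-Bw_i$. Shifted reference points of this kind are used for random reshuffling in [11]. The second term of the function below replaces the usual estimate of disagreement between agents, which is unavailable on a general network.

**Lemma 5.1.** *Assume T1 and fix $x^*\in X^*$. Put $F=1+\sum_j|v_j|^2$, $\varepsilon=1/(4nF)$, and*
$$u_i=x_i-x^*+Bw_i,\qquad V_i=|u_i|^2+\varepsilon\sum_j\frac{\langle v_j,u_i\rangle_+^2}{1-w_i^j}.$$
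*Along (6), for all large $t$,*
$$\mathcal DV_i\le C\alpha_i\big(|\hat w_i|^2+|u_i|\,|p_i-P_ix_i|\big).$$

*Proof.* Take $t$ so large that all $|w_i|\le1/(2n)$. Fix $i$ and set
$$\rho=P_ix_i-x_i+v_i-Bw_i,\qquad q=P_ix_i-P_ix^*=u_i+\rho,\qquad\zeta_j=\frac{\langle v_j,u_i\rangle_+}{1-w_i^j}.$$
Then $\mathcal Du_i=\alpha_i(\rho+p_i-P_ix_i)$. The function $V_i$ is convex and $C^1$ in $(u_i,w_i)$, and its gradient in $u_i$ has norm at most $C|u_i|$. By (4) and (7),
$$\mathcal DV_i\le\alpha_i\Big(2\langle u_i,\rho\rangle+\varepsilon\sum_jG_j+C|u_i||p_i-P_ix_i|\Big),\tag{10}$$
where
$$G_j=2\zeta_j\langle v_j,\rho\rangle-\zeta_j^2\big(1/n+w_i^j-\delta_{ij}\big).$$

By (2), $\langle v_i,q\rangle\le0$ and $\langle x_i-P_ix_i,q\rangle\ge0$. Write $w_i=\beta b_i+\hat w_i$, where $|\beta|\le1$. Since $x_i-P_ix_i=(1-\beta)v_i-B\hat w_i-\rho$, these inequalities give $\langle\rho,q\rangle\le-\langle B\hat w_i,q\rangle$. Substituting $q=u_i+\rho$,
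$$\langle u_i,\rho\rangle\le-|\rho|^2+|B\hat w_i||\rho|+|\langle B\hat w_i,u_i\rangle|.$$
The numbers $\langle v_j,u_i\rangle$ sum to zero. So the last term is at most $2|\hat w_i|\sum_j\langle v_j,u_i\rangle_+\le3|\hat w_i|\sum_j\zeta_j$. Consequently
$$2\langle u_i,\rho\rangle\le-|\rho|^2+F|\hat w_i|^2+6|\hat w_i|\sum_j\zeta_j.\tag{11}$$

For $j\ne i$, Young's inequality gives
$$G_j\le2\zeta_j|v_j||\rho|-\frac{\zeta_j^2}{2n}\le4n|v_j|^2|\rho|^2-\frac{\zeta_j^2}{4n}.\tag{12}$$
For $j=i$, we have $\langle v_i,\rho\rangle\le-\langle v_i,u_i\rangle$. Hence $2\zeta_i\langle v_i,\rho\rangle\le-2(1-w_i^i)\zeta_i^2\le-\zeta_i^2$, and (12) holds in this case too.

Insert (11) and (12) into (10). The terms in $|\rho|^2$ have a nonpositive sum by the choice of $\varepsilon$. Finally, $6|\hat w_i|\zeta_j-\varepsilon\zeta_j^2/(4n)\le36n|\hat w_i|^2/\varepsilon$. $\square$

*Proof of sufficiency in Theorem 5.1.* For smooth bodies the trajectory is bounded, and $|p_i-P_ix_i|\le C\theta_i$ by Lemma 3.1. By T2 and Lemma 5.1, $\mathcal DV$ is eventually bounded above by a negligible function. For zero angles this holds for arbitrary closed convex sets. Comparison then bounds $V$, and hence $x$.

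In both cases Lemma 4.1(i) applies. For $z\in X^*$, (2) gives $\langle v_j,z-x^*\rangle=\langle v_j,P_jz-P_jx^*\rangle\le0$. Together with $w\to0$, this shows that $V_i-|x_i-x^*|^2\to0$. Lemma 4.1(ii) completes the proof. $\square$

### 5.2 Necessity

We first build sets that turn unequal weighting into motion along $X^*$. The idea of an optimal segment in $\mathbb R^3$, with nearby boundary slopes alternating from scale to scale, comes from Cominetti, Roshchina and Williamson [2]. They used it for cyclic projections with suitably chosen relaxations. Here the network and stepsizes are given, and the sets must be adapted to them.

Fix nonzero $v_1,\dots,v_n\in\mathbb R^2$ with sum zero. Let $\nu_j=v_j/|v_j|$, and let $\tau_j\perp\nu_j$ be unit vectors in $\mathbb R^2$. Write points of $\mathbb R^3$ as $x=(z,y)\in\mathbb R^2\times\mathbb R$, and put $S=\{0\}\times[-1,1]$. For $\sigma=\pm1$ and $\epsilon>0$, define the truncated cones
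$$M_j(\sigma,\epsilon)=\{(z,y):|y|\le1,\ |z+R(y)\nu_j|\le R(y)\},\qquad R(y)=\epsilon(2+\sigma y).$$

A tuple $Y=(Y_j)$ has *type* $\sigma$ if $Y_j=\operatorname{co}(M_j(\sigma,\epsilon)\cup Z_j)$ for some $\epsilon$ and some compact, possibly empty, sets $Z_j\subset\{\langle\nu_j,z\rangle<0\}$. Every tuple of nonempty compact convex sets defines smooth bodies
$$X_j=Y_j-(v_j+\nu_j,0)+\{x:|x|\le1\}.\tag{13}$$

**Lemma 5.2.** *If $Y$ has type $\sigma$, then $X^*=S$, and $P_jx=x-(v_j,0)$ on $S$. Every point of $S$ other than $(0,\sigma)$ has a neighborhood on which, for some $\gamma>0$ and all $j$,*
$$\sigma(P_jx-x)_y\ge\gamma\big(|(P_jx)_z+v_j|^2+\langle\tau_j,z\rangle^2\big).$$

The proof is deferred to the Appendix.

*Proof of necessity in Theorem 5.1.* Clearly (ii) implies (iii). Assume (iii). Steps 1–3 use only two coordinate axes, called $z$ and $y$. Projections are exact except in Step 3.

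*Step 1: A1 holds.* Let every $X_i$ be the unit ball. Solutions of $\mathcal Dx=0$ that start in the ball remain there and solve (6). They therefore reach consensus, and A1 follows by linearity.

*Step 2: T1 holds.* Take $\mu\in\mathbb R^n$ with sum zero and no zero entry. Let $X_j$ be the unit ball centered on the $z$-axis at $\mu_j+\operatorname{sgn}\mu_j$. The origin is optimal. It is the only optimal point, because a nonzero value of $x-P_1x$ determines $x$ when $X_1$ is a ball.

On the part $|z|\le2\gamma:=\min_j|\mu_j|$ of the axis, (6) reads
$$\mathcal Dz_i=\alpha_i(\mu_i-z_i).\tag{14}$$
A trajectory $z$ on the axis tends to zero, so $|z_i|\le\gamma$ after any large time $T$. Then $z+\gamma\Psi(\cdot,T)\mathbf 1$ is also a trajectory of (6), and it too tends to zero. Hence $\Psi(t,T)\to0$ for all large $T$, and therefore for all $T$.

It follows that all solutions of (14) tend to zero. For any solution $w$ of (7), $\langle\mu,w_i\rangle$ solves (14), and $\langle\mathbf 1,w_i\rangle$ solves its homogeneous version. The admissible $\mu$ together with $\mathbf 1$ span $\mathbb R^n$, which proves T1.

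*Step 3: $\alpha\theta$ is negligible.* Take all $|\mu_j|\ge2$, and replace each ball of Step 2 by its Minkowski sum with the segment $[-1,1]$ of the $y$-axis. Start so late that $z_i=\langle\mu,w_i\rangle$ stays in $[-1,1]$. For $|y_i|\le1$ and a sign $\sigma$, choose
$$p_i=\big(\mu_i,\ y_i+\tfrac12\theta_i(\sigma-y_i)\big).$$
This point of $X_i$ lies in the supporting hyperplane $z=\mu_i$, so it is visible from $x_i$. The tangent of its error angle is at most $\theta_i\le\tan\theta_i$. The choice is thus admissible. It gives
$$\mathcal D(\sigma y_i)=\tfrac12\alpha_i\theta_i(1-\sigma y_i),$$
which keeps all $y_i$ in $[-1,1]$.

Suppose $\alpha\theta$ is not negligible. By Lemma 2.1(i), the common limit of the $y_i$ must then be $\sigma$, from every such starting time and state. Reverse $\sigma$ whenever $\sigma y_1\ge1/2$ and at least one time unit has passed since the last reversal. The resulting trajectory does not converge, a contradiction.

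*Step 4: $\alpha|\hat w|^2$ is negligible.* For $n=2$ we have $\hat w=0$, so let $n\ge3$. Fix planar vectors $v_j$ as above and put $Bw=\sum_jw^jv_j$. We claim that
$$h_i=\alpha_i\langle\tau_i,Bw_i\rangle^2$$
is negligible. Suppose it is not. For each instance (13), consider the trajectory starting with all agents at the origin at time zero.

If $Y$ has type $\sigma$, this trajectory converges to $(0,\sigma)$. Indeed, suppose its limit is another point of $S$, and put $q_i=(P_ix_i)_z+v_i$. Lemmas 5.2 and 2.1(i) show that $\alpha|q|^2$ and $(\alpha_i\langle\tau_i,z_i\rangle^2)_i$ are negligible. The vector $u_i=z_i+Bw_i$ satisfies $\mathcal Du_i=\alpha_i(q_i-u_i)$, so $\alpha|u|^2$ is negligible by Lemma 2.1(iii). Since $Bw_i=u_i-z_i$, so is $h$, contrary to assumption.

Every tuple of type $\sigma$ is a Hausdorff limit of tuples of type $-\sigma$. For example, take
$$Y_j'=\operatorname{co}\Big(M_j(-\sigma,\epsilon')\cup\big(Y_j-\epsilon'(\nu_j,0)\big)\Big),\qquad\epsilon'\to0.$$
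Moreover, the state at a fixed time depends continuously on $Y$. This follows from Gronwall's inequality, since Hausdorff convergence of convex sets implies uniform convergence of their projections on bounded sets.

We can therefore choose nested closed Hausdorff balls $U_k$, of radii in $(0,1/k]$, as follows. The center of $U_k$ has type $(-1)^k$ and, for $k>1$, lies in the interior of $U_{k-1}$. For this center, choose $t_k\ge k$ with $(-1)^ky_1(t_k)>1/2$. Make $U_k$ so small that the inequality holds throughout it. By completeness, the balls have a common tuple. Its trajectory does not converge, contradicting (iii). This proves the claim.

Finally, fix distinct $i,k,l$. Take $v_i=(1,0)$ and $v_j=(-1/(n-1),\ \delta_{jk}-\delta_{jl})$ for $j\ne i$. Then $h_i=\alpha_i(w_i^k-w_i^l)^2$. Summing over the finitely many choices and using (8) proves Step 4. Steps 1, 3 and 4 give T2. $\square$

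### 5.3 The Planar Case

**Theorem 5.2.** *Protocol (6) solves SDOP for all smooth bodies in $\mathbb R^2$ if and only if T1 and A1 hold and $\alpha\theta$ is negligible.*

*Proof.* Steps 1–3 above prove necessity. For sufficiency, Lemma 4.1(i) settles the case where $X^*$ is a point. If all $v_j=0$, then $\mathcal D|x_i-x^*|^2\le C\alpha_i\theta_i$ by (3) and (4), and Lemma 4.1(ii) applies.

Otherwise $X^*$ is a segment orthogonal to a nonzero $v_j$. Choose coordinates $(z,y)$ in which it lies on the $y$-axis, and let $x^*=(0,y^*)$ be in its relative interior. Each $X_j$ contains $X^*-v_j$. Near $P_jx^*$, it therefore coincides with the whole plane or with a half-plane whose boundary is parallel to $X^*$. Hence $P_j$ preserves the coordinate $y$ near $x^*$.

Applying (3) to $x=(z,y)$ and $(z,y^*)$ gives $(y-y^*)(P_jx-x)_y\le0$ for small $z$. Since $z_i\to0$, the functions $V_i=(y_i-y^*)^2$ eventually satisfy $\mathcal DV_i\le C\alpha_i\theta_i$. Apply Lemma 4.1(ii). $\square$

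## 6 Stepsize Design

We now fix the network and ask whether its agents can choose stepsizes that pass the tests. The answer involves one more property.

**A2** (Steering) For each $j$, every solution of $\mathcal Dz=-E_jz$ tends to zero.

Let agent $i$ keep a credit vector $c_i\in\mathbb R^n$, with $c_i(0)=\mathbf 1/n$, and run
$$\dot c_i=\sum_{j\ne i}a_{ij}(t)(c_j-c_i)-\alpha_i(b_i+r_i^2\mathbf 1),\qquad\alpha_i=c_i^i,\qquad r_i=\frac1n\sum_jc_i^j.\tag{15}$$
An agent that moves toward its set spends its own credit and issues credit to the others. Its stepsize recovers only through communication.

**Theorem 6.1.** *On every network, (15) has a global solution with $0<\alpha_i\le1$. The following are equivalent.*

*(i) For some bounded stepsizes, possibly depending on the whole future of the network, (6) with exact projections solves SDOP for all compact intervals in $\mathbb R$ with a common point.*

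*(ii) A1 and A2 hold.*

*(iii) The stepsizes (15), with any angles satisfying $\theta_i\le Cr_i^2$, pass T1 and T2.*

*Suppose these conditions hold. Let $f_1,\dots,f_n$ be convex functions on $\mathbb R^m$ with Lipschitz gradients, whose sum has a minimizer. With the stepsizes (15), every solution of $\mathcal Dx_i=-\alpha_i\nabla f_i(x_i)$ reaches consensus at a minimizer.*

**Remark 6.1.** A2 follows from A1 if $\inf_{j,t}\pi_j(t)>0$. Indeed, for a nonnegative solution, $\frac d{dt}\pi^Tz=-\pi_jz_j$, so $z_j$ is integrable. By Lemma 2.1(ii), $z$ reaches consensus, necessarily at zero.

By (1), the theorem thus covers every directed UJSC switching graph. It also covers every symmetric network in which the pairs with $\int a_{ij}=\infty$ form a connected graph, since such networks satisfy A1 [3] with $\pi=\mathbf 1/n$. In the latter case, periods without communication may be arbitrarily long.

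**Remark 6.2.** The algorithm of [6] also keeps one auxiliary coordinate per agent and lets each agent correct its own. Rule (15) changes only the stepsizes in (6), and it works whenever any bounded stepsizes do.

*Proof of Theorem 6.1.* From (15),
$$\mathcal Dr_i=-\alpha_ir_i^2,\qquad\mathcal Dc_i^j=\alpha_i(1/n-r_i^2)-\delta_{ij}c_i^j.\tag{16}$$
As long as all credits are positive, $M(t)=\max_ir_i(t)$ is nonincreasing and at most $1/n$. Thus $c_i^j\le1$ and $\mathcal Dc_i^j\ge-c_i^j$, which gives $c_i^j\ge e^{-t}/n$. The solution therefore exists and stays positive for all time.

(i)⇒(ii). Taking all $X_i=[-1,1]$ gives A1. Next, replace $X_j$ by $[-1,0]$ and start at $\mathbf 1$ at any time. The trajectory solves $\mathcal Dx=-\alpha_jE_jx$, is nonnegative, and so tends to zero. Let $z$ solve $\mathcal Dz=-E_jz$ with the same initial data, and let $p\ge2$ bound the stepsizes. By (4), the entrywise power satisfies $\mathcal D(z^p)\le-\alpha_jE_jz^p$. Comparison gives $z^p\le x\to0$, which proves A2.

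(ii)⇒(iii). We first show that $M_\infty=\lim M(t)$ is zero. Suppose not, and put $K=8/M_\infty^2$. Fix $T$ and $j$, and for $t\ge T$ define
$$g_i=\big(c_i^j+K(r_i-M(T))\big)_+\le c_i^j.$$
Where $g_i>0$, we have $r_i>M_\infty-1/K\ge M_\infty/2$. There (16) gives
$$\mathcal D(c_i^j+Kr_i)\le\alpha_i(1-Kr_i^2)\le-\alpha_i.$$
Since $\alpha_j=c_j^j\ge g_j$, inequality (4) yields $\mathcal Dg\le-E_jg$. By A2 and comparison, $g\to0$.

At an agent with $r_i(t)=M(t)$, it follows that $c_i^j\le K(M(T)-M_\infty)+o(1)$ for every $j$. Averaging over $j$ gives $M_\infty\le K(M(T)-M_\infty)$. Letting $T\to\infty$ yields a contradiction. Hence $r\to0$.

Lemma 2.1(i), applied to $-r$, now shows that $\alpha r^2$ is negligible, and hence so is $\alpha\theta$. Also $\mathcal Dr_i\ge-\alpha_ir_i$, so $\Psi(t,T)r(T)\le r(t)$. Since $r(T)>0$, we get $\Psi(t,T)\to0$.

Put $\omega_i=r_i\mathbf 1-c_i$. Since $|\omega_i|\le|c_i|\le nr_i$,
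$$\mathcal D\omega_i=\alpha_ib_i,\qquad\omega\to0,\qquad\alpha|\omega|^2\text{ is negligible}.\tag{17}$$
For any solution $w$ of (7), $u=w-\omega$ satisfies $\mathcal Du_i=\alpha_i(-\omega_i-u_i)$. By Lemma 2.1(iii), $w\to0$ and $\alpha|w|^2$ is negligible. Together with A1, this proves T1 and T2.

(iii)⇒(i) follows from Theorem 5.1.

For the last assertion, let $\Lambda\ge1$ be a common Lipschitz constant of the gradients. Replace $f_i,\alpha_i,\omega_i$ by $f_i/\Lambda,\Lambda\alpha_i,\Lambda\omega_i$. This preserves (17) and can only decrease $\Psi$, so T1 still holds. Put $u_i=x_i-x^*+B\omega_i$ and $d_i=\nabla f_i(x_i)-v_i$. Then $\mathcal Du_i=-\alpha_id_i$, and (3) and (4) give
$$\mathcal D|u_i|^2\le2\alpha_i\big(|B\omega_i||d_i|-|d_i|^2\big)\le\tfrac12\alpha_i|B\omega_i|^2.$$
The right side is negligible. Hence $x$ is bounded, and Lemma 4.1 applies with $V_i=|u_i|^2$. $\square$

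## 7 Undirected Graph Case

We return to the networks considered in [8] for empty intersections. Let $\theta^+=\max_i\theta_i$, and let $\mathcal I$ be the set of times at which the graph is neither complete nor edgeless.

**Theorem 7.1.** *Consider an undirected UJSC switching graph with a common stepsize $\alpha(t)$.*

*(i) T1 and T2 hold if $\int\alpha=\infty$, $\int\alpha^3<\infty$ and $\int\alpha\theta^+<\infty$.*

*(ii) If $\alpha$ is nonincreasing, T1 and T2 hold if and only if*
$$\alpha\to0,\qquad\int_0^\infty\alpha=\infty,\qquad\int_{\mathcal I}\alpha^3<\infty,\qquad\int_0^\infty\alpha\theta^+<\infty.$$

**Remark 7.1.** The stepsizes of [8] are bounded, so (i) contains the sufficient condition of [8, Theorem 6.1]. Cube-summable stepsizes also appear for random reshuffling under a Kurdyka–Łojasiewicz assumption [5].

*Proof.* A1 holds with $\pi=\mathbf 1/n$, and negligibility is the same as integrability. So T2 means that $\int\alpha\theta^+<\infty$ and $\int\alpha H^2<\infty$, where $H^2=\sum_i|\hat w_i|^2$. Let $W$ have rows $w_i^T$, and put $\Pi=I-\mathbf 1\mathbf 1^T/n$. By (7) and (1),
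$$\dot W=-LW+\alpha(\Pi-W),\qquad|W(t)|\le C\int_0^te^{-\lambda(t-s)}\alpha(s)\,ds.\tag{18}$$
Also $\Psi(t,s)=e^{-\int_s^t\alpha}\Phi(t,s)$. Thus T1 means that $\int\alpha=\infty$ and $W\to0$.

(i) By (18), $W\in L^3$ and $W\to0$. Hölder's inequality gives $\int\alpha H^2<\infty$.

(ii) If $\alpha\to0$, then $W\to0$ by (18). The converse follows by integrating the equation in (18) over $[t,t+1]$. It remains to show that $\int\alpha H^2$ and $\int_{\mathcal I}\alpha^3$ are finite together.

*Upper bound.* Put $\ell=\operatorname{tr}L/(n-1)$. Then $L=\ell\Pi$ exactly when $t\notin\mathcal I$. Let $\dot\zeta=-\ell\zeta+\alpha(1-\zeta)$ with $\zeta(0)=0$. The matrix $Z=W-\zeta\Pi$ satisfies
$$\dot Z=-(L+\alpha I)Z-\zeta(L-\ell\Pi),\qquad H\le C|Z|.$$
By (1), $|Z(t)|\le C\int_0^te^{-\lambda(t-s)}\zeta(s)1_{\mathcal I}(s)\,ds$. The Cauchy–Schwarz inequality and the monotonicity of $\alpha$ give $\int\alpha H^2\le C\int_{\mathcal I}\alpha\zeta^2$.

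Liouville's formula on $\mathbf 1^\perp$ and (1) give $e^{-\int_s^t\ell}\le Ce^{-\lambda(t-s)}$. Hence $0\le\zeta\le C\tilde\alpha$, where $\dot{\tilde\alpha}=\lambda(\alpha-\tilde\alpha)$ and $\tilde\alpha(0)=\alpha(0)$. We have $\alpha\le\tilde\alpha\le\alpha(0)$ and $\int(\tilde\alpha-\alpha)\le\alpha(0)/\lambda$. Therefore
$$\int_0^\infty\alpha H^2\le C\Big(1+\int_{\mathcal I}\alpha^3\Big).$$

*Lower bound.* Partition $\mathcal I$ into intervals $J=[a,b)$, with lengths in $[\tau,2\tau]$, on which $L$ is constant. On such an interval, $L$ has unit eigenvectors $\xi_1,\xi_2\perp\mathbf 1$ with eigenvalues $\lambda_1\ne\lambda_2$. Put $\Delta=\xi_1^TW\xi_1-\xi_2^TW\xi_2$.

The rows and columns of $W$ sum to zero. For any such matrix, $H=0$ forces $W$ to be a multiple of $\Pi$, and then $\Delta=0$. Since $\Delta$ is linear in $W$ and there are finitely many graphs, $|\Delta|\le CH$.

Let $A(t)=\exp\int_a^t\alpha$, so that $1\le A\le C$ on $J$. By (18), $(\partial_t+\lambda_k)(A\,\xi_k^TW\xi_k)=A\alpha$. In the sense of distributions,
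$$(\partial_t+\lambda_1)(\partial_t+\lambda_2)(A\Delta)=(\lambda_2-\lambda_1)A\alpha.$$
Test this against a translate of a fixed nonnegative smooth bump function, supported in $(a,a+\tau)$. We obtain $\alpha(b)\le C\int_J|\Delta|$, and hence $\alpha(b)^3\le C\int_J\alpha H^2$. Thus
$$\int_J\alpha^3\le C\int_J\alpha H^2+2\tau\big(\alpha(a)^3-\alpha(b)^3\big).$$
Summing over $J$ gives $\int_{\mathcal I}\alpha^3\le C\int\alpha H^2+2\tau\alpha(0)^3$. $\square$

## 8 Examples

Let $n\ge3$ and $\alpha(t)=(1+t)^{-p}$ with $p>0$, and let projections be exact. The sufficient condition of [8] covers $1/2<p\le1$. Theorems 5.1 and 7.1 give the exact range of $p$ for which all instances are solved.

| Undirected graph | Exact range |
|---|---|
| Fixed, connected, not complete | $1/3<p\le1$ |
| Complete, except that one edge is missing on each interval $[k^2,k^2+1)$, $k\ge1$ | $1/6<p\le1$ |
| Always complete | $0<p\le1$ |

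For smooth bodies in the plane, the range is $0<p\le1$ in all three cases, by Theorem 5.2. With angles $\theta_i=(1+t)^{-q}$, $q\ge0$, the only additional condition is $p+q>1$.

## 9 Conclusions

Two linear tests decide whether the approximate projection protocol solves SDOP for all smooth bodies. Angle errors enter the tests linearly, and unequal weighting of the other agents enters quadratically. An agent's bias toward its own set only needs to vanish. With the stepsizes and angles prescribed by the credit rule, sets with empty intersection require no more of the network than intersecting sets do. All of these results are asymptotic, and we have not addressed rates.

## Appendix

**Proof of Lemma 3.1.** We first show that there is $\delta>0$ with the following property. If $b$ is a boundary point with outer unit normal $\nu$, then $b-s\nu+h\in K$ whenever $h\perp\nu$ and $|h|\le s\le\delta$.

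Otherwise there are such points $x_k=b_k-s_k\nu_k+h_k\notin K$ with $s_k\to0$ and $b_k\to b$. The outer unit normal $\nu_k'$ at $P_Kx_k$ satisfies $\langle\nu_k',x_k-b_k\rangle>0$, whereas $\langle\nu_k,x_k-b_k\rangle\le-|x_k-b_k|/\sqrt2$. This is impossible, since both $\nu_k$ and $\nu_k'$ converge to the unique normal at $b$.

Now let $x\in U\setminus K$, and write $x=b+d\nu$ with $b=P_Kx$. Then $p=x+\ell(-\nu+h)$, where $h\perp\nu$, $|h|\le\tan\theta$ and $\ell\ge d$. Put $s=2d\tan\theta$. For $\theta$ below a threshold depending only on $K$ and $U$, we have $s\le\min\{d,\delta\}$, and hence $(d+s)|h|\le s$. So $x+(d+s)(-\nu+h)\in K$, and visibility forces $\ell\le d+s$. Thus $|p-b|\le2s=4d\tan\theta\le C\theta$. For larger $\theta$, use $|p-b|\le\operatorname{diam}K$. $\square$

**Proof of Lemma 5.2.** The set $Y_j$ lies in $\{\langle\nu_j,z\rangle\le0\}$ and meets the boundary plane exactly in $S$. So the face of $X_j$ with outer normal $(\nu_j,0)$ is $S-(v_j,0)$. Hence $x-P_jx=(v_j,0)$ if and only if $x\in S$. Since $\sum_jv_j=0$, Section 2.2 gives $X^*=S$.

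Let $x$ be near $\bar x\in S\setminus\{(0,\sigma)\}$. Write $x-P_jx=dg$, with $d>0$ and a unit vector $g=(g_z,g_y)$. Then
$$P_jx=\xi+g-(v_j+\nu_j,0),$$
where $\xi=(\xi_z,\xi_y)$ maximizes $\langle g,\cdot\rangle$ over $Y_j$. As $x\to\bar x$, we have $d\to|v_j|$, $g\to(\nu_j,0)$ and $\xi\to\bar x$.

For $g$ close to $(\nu_j,0)$, every point of $Z_j$ gives a value below the maximum over $M_j(\sigma,\epsilon)$. So $\xi\in M_j(\sigma,\epsilon)$ and $\xi_z=R(\xi_y)(g_z/|g_z|-\nu_j)$. Moreover, $\xi_y$ maximizes
$$y\mapsto R(y)\kappa+g_yy\quad\text{on }[-1,1],\qquad\text{where }\kappa=|g_z|-\langle g_z,\nu_j\rangle\ge0.$$
Since $\xi_y\ne\sigma$, the derivative in the direction $\sigma$ is nonpositive. That is, $-\sigma g_y\ge\epsilon\kappa\ge0$.

With $\delta=|g-(\nu_j,0)|$, it follows that
$$\delta^2=2\kappa+2(1-|g_z|)\le(2/\epsilon+2)|g_y|.$$
Therefore $\sigma(P_jx-x)_y=d|g_y|\ge\gamma\delta^2$. On the other hand, $q=(P_jx)_z+v_j=\xi_z+g_z-\nu_j$ has norm at most $C\delta$. The same bound holds for $\langle\tau_j,z\rangle=\langle\tau_j,q\rangle+d\langle\tau_j,g_z-\nu_j\rangle$. Combining these estimates proves the lemma. $\square$
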